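# 2-Lattice Polyhedra: The Size of the Ground Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Llewellyn and Vande Vate allow the ground set of a matching 2-lattice polyhedron to be infinite, because adding points to a matroid can tighten the relaxation of its matching problem. We study how many points are needed if one relaxation is to serve all objective functions. For a linear problem with $n$ lines, the whole vector space gives integrality gap at most $3/2$. We construct linear problems, over finite fields depending on $n$, for which every ground set of a given polynomial size leaves a gap of $2^{\Omega(\sqrt{\log n})}$. We construct others, in characteristic 2, for which any fixed gap $g$ requires $\exp(n^{\Omega(1/g)})$ points. A slightly weaker bound holds over the rationals. These bounds hold even if the points are added in a non-representable way. For general matroids, we show that the worst-case factor by which $N$ points approximate a matching 2-lattice polyhedron is of order $(n/\log N)^{2/5}$, to within $O((\log n)^{2/5})$, for $(n+1)^4\le N\le 2^n$.

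## 1 Introduction

A matroid matching problem is determined by the ranks of its sets of lines. Its 2-lattice relaxation, introduced by Vande Vate [15], also depends on which points of the lines belong to the ground set. Chang, Llewellyn and Vande Vate [3] show by example that passing from a represented matroid to the whole vector space can tighten the relaxation. They therefore develop their duality theory for possibly infinite ground sets, as do Gijswijt and Pap [6] for the weighted problem.

The two extremes are now known to be far apart. Lee, Sviridenko and Vondrák [11] showed that when no points are added, the integrality gap on $n$ lines can be $\Omega(n)$, even for linear matroids; see also [9]. Hirai [8, Theorem 3.14 and Remark 3.15] showed that when the whole vector space is used, the gap is at most $3/2$ for every objective. We know of no earlier lower bound that allows an arbitrary set of added points of a given size.

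The duality theory of [3] suggests that few points might suffice. The maximum cardinality of a 2-lattice vector is certified by the dominant cover, which uses at most one new point on each line [3, Theorem 5.8]. Each subset of the lines has its own dominant cover, however. The question is whether one small ground set can serve them all, at least approximately. The question also has algorithmic content. The method of Fujishige et al. [5] solves the separation problem in time polynomial in the number of points on the lines, and Oki and Soma [13] observe that this number prevents its use for the whole vector space.

We show that no small ground set works in general, even for linear problems. For all $N\ge n\ge4$ we give three linear problems with at most $n$ lines, for which every ground set of at most $N$ elements has integrality gap at least

$$c\,2^{c\log n/\sqrt{\log N}},\qquad \frac{c\log n}{\log\log N},\qquad \frac{c\log n}{\log\log n\,\log\log N},$$

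respectively. Here $c>0$ is an absolute constant. The first problem is over a finite field whose characteristic depends on $n$ and $N$, the second is over a finite field of characteristic 2, and the third is over the rationals. In each case the gap is attained by a $0,1$ objective, which depends on the ground set. The ground set may be that of any matroid, representable or not, in which the sets of lines have the correct ranks.

For the full class of matching 2-lattice polyhedra we obtain nearly matching bounds. When $(n+1)^4\le N\le2^n$, each such polyhedron is approximated within a factor $O((n\log n/\log N)^{2/5})$ by keeping $N$ of its points. Conversely, a factor $\Omega((n/\log N)^{2/5})$ can be unavoidable. We do not claim that the matroids in this last bound are representable. It remains open whether, for linear problems, every ground set of polynomial size can have gap $n^{\Omega(1)}$.

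Several of our tools come from elsewhere. The first linear construction uses the polynomials of Frankl and Wilson [4]. It plays two moduli against each other, in the spirit of Lubetzky and Stav [12]. The general construction truncates a rank function built from an expanding set system, as in Balcan and Harvey [1]. The upper bound uses a sampling argument reminiscent of Katz and Trevisan [10]. Our configurations, in which a small flat meets many independent lines, generalize the joints studied in matroids by Guth and Suk [7].

Section 2 defines the formulations we compare, and Section 3 proves a criterion that underlies all the lower bounds. Section 4 treats linear problems. Sections 5 and 6 prove the lower and upper bounds for general matroids.

## 2 Formulations

All matroids in this paper are loopless and have finite rank. Let $\mathbf M$ be a matroid on a possibly infinite set $\mathcal E$, with rank function $\beta$ and closure operator $\sigma$. Let $L$ be an indexed family of $n$ pairs of rank two, called *lines*. Inside $\beta$ and $\sigma$, a set of lines stands for its union. We write

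$$X\vee Y=\sigma(X\cup Y),\qquad X\wedge Y=\sigma(X)\cap\sigma(Y),\qquad \beta(X/Y)=\beta(X\cup Y)-\beta(Y).$$

For a flat $S$, let $\alpha_\ell(S)=\beta(\ell\wedge S)$. The *matching 2-lattice polyhedron* is

$$P(\mathbf M)=\Big\{x\in\mathbb R_+^L:\ \sum_{\ell\in L}\alpha_\ell(S)x(\ell)\le\beta(S)\text{ for each flat }S\Big\}.$$

A set $X\subseteq L$ is a *matching* if $\beta(X)=2|X|$. The convex hull $P_I$ of the incidence vectors of matchings is contained in $P(\mathbf M)$. We write $x(A)=\sum_{\ell\in A}x(\ell)$. Logarithms are to base 2.

A *formulation* of the problem $(\mathbf M,L)$ is a matroid $\mathbf M'$, with lines indexed by $L$, in which every set of lines has the same rank as in $\mathbf M$. Its *size* is the number of its elements. All extensions of $\mathbf M$, and all restrictions that keep the lines, are formulations.

The *integrality gap* of $\mathbf M'$ is the least $\lambda$ with $P(\mathbf M')\subseteq\lambda P_I$. Its *loss* is the least $\lambda$ with $P(\mathbf M')\subseteq\lambda P(\mathbf M)$. The loss is at least 1 and at most the integrality gap.

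The problem is *linear over* $\mathbb F$ if $\mathbf M$ is the matroid of all non-zero vectors of a finite dimensional space over $\mathbb F$. For $\mathbb F=\mathbb Q$, this gives the linear 2-lattice polyhedra of [3].

**Example 1** Let $\mathbf e_0,\dots,\mathbf e_n$ be independent vectors and let $\ell_i=\{\mathbf e_i,\mathbf e_i+\mathbf e_0\}$. In the formulation on these $2n$ vectors, a flat that meets $j$ lines has rank at least $j$. So $x=(1/2,\dots,1/2)$ is feasible. Adding the single point $\mathbf e_0$ imposes $x(L)\le1$ and makes the formulation exact. Examples 2 and 3 of [3] show the same effect.

## 3 Preliminaries

A set $A$ of lines is *free over* $X$ if $\beta(\ell/X)=1$ for each $\ell\in A$ and $\beta(A/X)=|A|$. Lines of rank one over $X$ behave as elements of the contraction by $X$. Hence subsets of free sets are free. Also, if $\beta(\ell/X)\le1$ for each $\ell\in A$, then $A$ has a free subset of size $\beta(A/X)$.

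Lemma 3.1 lets us locate a point using only ranks of sets of lines.

**Lemma 3.1** *If $\beta(\ell/W)=\beta(\ell/W\cup B)=1$, then $\ell\wedge B\subseteq\sigma(W)$.*

**Proof.** Suppose $y\in\ell\wedge B$ and $y\notin\sigma(W)$. Then $W\vee y$ is contained in $W\vee\ell$ and has the same rank. Hence $\ell\subseteq W\vee y\subseteq W\vee B$, a contradiction. □

A *flower* is a pair $(B,A)$ of sets of lines with $A$ free over $B$. A family $\{(B_h,A_h):h\in H\}$ of flowers is *separated* if, whenever $h\ne h'$ and $\ell\in A_h\cap A_{h'}$, there are sets $W,W'\subseteq L$ with

$$\begin{aligned}
\beta(\ell/W)=\beta(\ell/W\cup B_h)&=1,\\
\beta(\ell/W')=\beta(\ell/W'\cup B_{h'})&=1,\\
\beta(W\cup W')&=\beta(W)+\beta(W').
\end{aligned}\tag{3.1}$$

A separated family in one formulation is a separated family in all of them. The next lemma shows that a small formulation must overlook one of its members.

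**Lemma 3.2** *Let $\{(B_h,A_h):h\in H\}$ be a separated family of flowers, and let $\mathbf M'$ be a formulation of size $N<|H|/n$. Then, for some $h$, the vector equal to $1/2$ on $A_h$ and $0$ elsewhere is in $P(\mathbf M')$.*

**Proof.** We work in $\mathbf M'$. Say that a line $\ell$ and an element $y$ *serve* $h$ if $\ell\in A_h$ and $y\in\ell\wedge B_h$. Suppose they serve distinct indices $h$ and $h'$. Then Lemma 3.1 gives $y\in W\wedge W'$. But this flat has rank zero by (3.1) and submodularity, a contradiction. Since there are only $nN$ pairs $(\ell,y)$, some $h$ is not served.

Let $x$ be the stated vector for this $h$. Let $S$ be a flat and let $X=\{\ell\in A_h:\alpha_\ell(S)>0\}$. For $\ell\in X$, choose $y\in\ell\wedge S$. Since $y\notin\sigma(B_h)$ and $\beta(\ell/B_h)=1$, we have $\ell\subseteq B_h\vee y\subseteq B_h\vee S$. Therefore

$$\sum_\ell\alpha_\ell(S)x(\ell)\le|X|=\beta(X/B_h)\le\beta(S).\qquad\Box$$

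The following standard estimate is used in Section 6.

**Lemma 3.3** *Let $Z_1,\dots,Z_k$ be independent random subsets of a finite non-empty set $U$. Suppose each has at most $d$ elements and contains any given element with probability at least $\pi$. If $0<\gamma\le\min\{1,k\pi\}$, then their union has fewer than $\gamma|U|/4$ elements with probability at most $8d/(\gamma|U|)$.*

**Proof.** Let $X$ be the size of the union, and let $X_i$ be its size when $Z_i$ is omitted. Then $0\le X-X_i\le d$ and $\sum_i(X-X_i)\le X$. The Efron–Stein inequality [2, Section 3.1] gives

$$\operatorname{Var}X\le\sum_i\mathbb E(X-X_i)^2\le d\,\mathbb EX.$$

Also $\mathbb EX\ge(1-e^{-\gamma})|U|\ge\gamma|U|/2$. By Chebyshev's inequality, $\Pr(X<\mathbb EX/2)\le4d/\mathbb EX$. □

## 4 Linear 2-Lattice Polyhedra

Theorem 4.1 is our main result. The problems it provides have integrality gap at most $3/2$ when the whole vector space is used [8].

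**Theorem 4.1** *There is a constant $c>0$ such that the following holds for all $N\ge n\ge4$. In each case below, there is a linear problem with at most $n$ lines for which every formulation of size at most $N$ has loss, and hence integrality gap, at least $\lambda$.*

1. *The field is finite of characteristic 2, and $\lambda=c\log n/\log\log N$.*
2. *The field is $\mathbb Q$, and $\lambda=c\log n/(\log\log n\,\log\log N)$.*
3. *The field is finite, with characteristic depending on $n$ and $N$, and $\lambda=c\,2^{c\log n/\sqrt{\log N}}$.*

We need many small subspaces, each meeting many independent lines. The lines must come from a short list, while the points of intersection must not. The following definition isolates these requirements.

A *template* over $\mathbb F$ consists of:

- a set $R$ of $m$ *types*, with $0\notin R$;
- for each $r\in R$, a set $Z_r$ indexing a basis $\{\omega(z):z\in Z_r\}$ of $\mathbb F^b$;
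- a finite set $H$ and, for $h\in H$, $r\in R$ and $z\in Z_r$, a vector $Y_h(r,z)\in\mathbb F^{\{0\}\cup R}$ whose coordinate $0$ equals 1.

Let $\varphi_h(r,z)$ be coordinate $r$ of $Y_h(r,z)$. Let $Y^\circ_h(r,z)$ be the result of replacing that coordinate by zero. The template has *parameters* $(Q,s,q,\rho)$ if:

**(T1)** For each $(r,z)$, the vector $Y_h^\circ(r,z)$ takes at most $Q$ values as $h$ varies.

**(T2)** For each $(r,z)$, the map $h\mapsto\varphi_h(r,z)$ is injective. Its image lies in a sumset $\Theta_1+\dots+\Theta_s$, where $\Theta_i\subseteq\mathbb F$ and $|\Theta_i|\le q$.

**(T3)** For each $h$, the vectors $y_h(r,z)=Y_h(r,z)\otimes\omega(z)$ span a space $U_h$ of dimension at most $\rho b$.

**Lemma 4.2** *A template yields a linear problem over $\mathbb F$ with $n_0\le mbQ(1+sq)$ lines, in which every formulation of size less than $|H|/n_0$ has loss at least $m/(2\rho)-1$.*

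**Proof.** Let $V_0=\mathbb F^{\{0\}\cup R}\otimes\mathbb F^b$. For each $(r,z)$ and each value $Y^\circ$ in (T1), form a *main line*

$$\{y^\circ,y'\}=\{Y^\circ\otimes\omega(z),\ \mathbf e_r\otimes\omega(z)\}.$$

The two vectors are independent because $Y^\circ$ has coordinate $0$ equal to 1.

For each main line, adjoin new basis vectors $w_1,\dots,w_{s-1}$ and $\zeta_{i,\theta}$, for $1\le i\le s$ and $\theta\in\Theta_i$. Put $w_0=y^\circ$ and $w_s=0$. Add the *auxiliary lines*

$$\{w_{i-1}-w_i+\theta y',\ \zeta_{i,\theta}\},\qquad 1\le i\le s,\quad\theta\in\Theta_i.$$

This gives the stated number of lines.

We first construct the flowers. Each $h$ selects one main line for each $(r,z)$, namely the one with $Y^\circ=Y_h^\circ(r,z)$. The span of this line contains the non-zero vector $y_h(r,z)=y^\circ+\varphi_h(r,z)y'$. By (T3), there is a set $B_h$ of at most $\rho b$ selected lines whose span $K_h$ contains $U_h$.

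Every selected line has rank at most one over $B_h$. The selected lines together span at least $mb$ dimensions, since the vectors $\mathbf e_r\otimes\omega(z)$ are independent. So they include a set $A_h$, free over $B_h$, with

$$|A_h|\ge(m-2\rho)b.$$

The span of a line in $A_h$ meets $K_h$ exactly in the multiples of its vector $y_h(r,z)$.

To see that these flowers are separated, let $\ell\in A_h\cap A_{h'}$ with $h\ne h'$. Let $(r,z)$ be the index of $\ell$ and put $y=y_h(r,z)$. By (T2), $y$ is not a multiple of $y_{h'}(r,z)$, and so $y\notin K_{h'}$.

Write $\varphi_h(r,z)=\theta_1+\dots+\theta_s$ with $\theta_i\in\Theta_i$. Let $W$ consist of the $s$ corresponding auxiliary lines of $\ell$. If a linear combination of their vectors lies in $V_0$, then each $\zeta_{i,\theta_i}$ has coefficient zero and the other $s$ coefficients are equal. Hence

$$\operatorname{span}(W)\cap V_0=\mathbb Fy,\qquad(\operatorname{span}(W)+K_h)\cap V_0=K_h.$$

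It follows that $\beta(\ell/W)=\beta(\ell/W\cup B_h)=1$ and that $\operatorname{span}(W)\cap K_{h'}=\{0\}$. Thus (3.1) holds with $W'=B_{h'}$.

Finally, the constraint for $U_h$ implies $x(A_h)\le\rho b$ on $P(\mathbf M)$. By Lemma 3.2, a formulation of the stated size admits a vector with $x(A_h)\ge(m-2\rho)b/2$ for some $h$. □

### 4.1 Templates from Polynomial Evaluation

Our first template uses two grids. On one of them, polynomials with $0,1$ coefficients take few values. On the other, they all take different values.

Fix positive integers $m,v,\delta$, and put $s=(\delta+1)^v$ and $k=mv\delta$. Let $H$ be the set of the $2^s$ polynomials in $v$ variables with coefficients in $\{0,1\}$ and degree at most $\delta$ in each variable.

**Lemma 4.3** *Let $I,J_1,\dots,J_v$ be $k$-element subsets of $\mathbb F$, and let $J=J_1\times\dots\times J_v$. Suppose the members of $H$ take at most $Q_0$ values at each point of $I^v$, and pairwise distinct values at each point of $J$. Then there is a template on $H$ with $m$ types, $b=k^{mv}$ and parameters $(Q_0^m,s,2,3)$.*

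**Proof.** Let $R=\{1,\dots,m\}$ and write $z=(z^1,\dots,z^m)$ with each $z^i\in\mathbb F^v$. Let $Z_r$ consist of the points with $z^r\in J$ and $z^i\in I^v$ for $i\ne r$. Let $\omega(z)$ list the monomials of degree less than $k$ in each of the $mv$ variables. Since $Z_r$ is a product of $k$-element sets, its vectors $\omega(z)$ form a basis. Define

$$Y_h(r,z)=\big(1,h(z^1),\dots,h(z^m)\big).$$

Condition (T1) follows from the hypothesis on $I$. Condition (T2) follows from the hypothesis on $J$, with one set $\{0,\mu(z^r)\}$ for each of the $s$ allowed monomials $\mu$.

For (T3), observe that each coordinate of $y_h(r,z)$ is a polynomial in $z$ that does not depend on $r$. Its degree in each variable is less than $k+\delta$. The dimension of $U_h$ is at most the dimension spanned by these coordinate functions, and so

$$\dim U_h\le(k+\delta)^{mv}=\Big(1+\frac1{mv}\Big)^{mv}b\le3b.\qquad\Box$$

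**Proof of Theorem 4.1, (1) and (2).** In both cases we arrange that $2^s>N^2$ and $n_0\le n$. Lemmas 4.2 and 4.3 then give loss at least $m/6-1$. If the value of $m$ chosen below is less than 12, the assertion holds for small $c$ because every loss is at least 1.

For (1), take $v=1$ and $\delta=\lceil2\log N\rceil$. Choose $I$ in a field $\mathbb F_0$ of characteristic 2 with $k\le|\mathbb F_0|<2k$. Let $\mathbb F=\mathbb F_0(\theta)$ have degree $s$ over $\mathbb F_0$, and put $J=\theta+I$. Each member of $J$ has degree $s$ over $\mathbb F_0$, so it distinguishes the members of $H$. We may take $Q_0=2k$.

For $m\le s$ we have

$$n_0\le mk^m(2k)^m(1+2s)=s^{O(m)}.$$

So we may choose $m=\lfloor c'\log n/\log s\rfloor$ for a small constant $c'>0$.

For (2), take $\delta=1$, let $v$ be least with $2^v>2\log N$, and let $I=\{0,\dots,k-1\}$. On $I^v$ the members of $H$ take integer values between $0$ and $k^v$. Let $J_i=T^{2^{i-1}}+I$. At each point of $J$, the multilinear monomials are monic polynomials in $T$ of distinct degrees. Hence, for a sufficiently large integer $T$, every point of $J$ distinguishes the members of $H$.

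Now

$$n_0\le mk^{mv}(k^v+1)^m(1+2^{v+1})=(mv)^{O(mv)}.$$

So we may choose $m=\lfloor c'\log n/(v\log\log n)\rfloor$. □

### 4.2 Templates from Witt Vectors

In Lemma 4.3, the number of lines is exponential in the number of types. Our second template has many more types for a given number of lines. It obtains (T3) by calculating modulo a prime $p$, and (T1) and (T2) by calculating modulo $p^2$.

Let $\mathbb F$ have characteristic $p$, and let $C(X,Y)$ be the integer polynomial $(X^p+Y^p-(X+Y)^p)/p$. The Witt vectors of length two [14, Chapter II, §6] form an abelian group $G$ on the set $\mathbb F^2$, with

$$(x_0,x_1)+(y_0,y_1)=\big(x_0+y_0,\ x_1+y_1+C(x_0,y_0)\big).$$

In this group,

$$p\,(x_0,x_1)=(0,x_0^p).\tag{4.1}$$

Since $C$ is homogeneous of degree $p$, the map $\kappa*(x_0,x_1)=(\kappa x_0,\kappa^px_1)$ is an endomorphism of $G$ for each $\kappa\in\mathbb F$.

**Lemma 4.4** *For each prime $p$ and integer $v\ge\max\{p,14\}$, there is a template over a finite field of characteristic $p$ with*

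$$m/\rho=2^{p+2},\qquad|H|\ge2^{v^2},\qquad mbQ(1+sq)\le2^{260pv}.$$

**Proof.** We begin with the types. Let $R=\{1,\dots,16\}^{2p-1}$, and for $a,r\in R$ put

$$\Delta(a,r)=|\{i:a_i=r_i\}|-(p-1).$$

Let $D=16(2p-1)+1\le32p$. Using indicator vectors of letters and one constant coordinate, write

$$\Delta(a,r)=\sum_{i=1}^D\hat a_i\check r_i,$$

where $\hat a\in\mathbb Z^D$ depends only on $a$, and $\check r\in\mathbb Z^D$ only on $r$.

Following [4], let $w(a,r)=1-\Delta(a,r)^{p-1}$ modulo $p$. We have $-p<\Delta(a,r)\le p$, with $\Delta(a,r)=p$ exactly when $a=r$. Therefore $w(r,r)=1$ and

$$a\ne r\ \text{ and }\ w(a,r)\ne0\quad\Longrightarrow\quad\Delta(a,r)=0.\tag{4.2}$$

Let $\mathcal W$ be the span of the functions on $R$ that depend on at most $p-1$ letters. It contains the constants and each function $w(a,\cdot)$, and

$$\dim\mathcal W\le\sum_{i\le p-1}\binom{2p-1}{i}16^i\le64^{p-1}.$$

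Next we choose the field and the sets $Z_r$. Let $q$ be the least power of $p$ with $q\ge2^v$, so that $q\le4^v$. Let $\mathbb F_0=GF(q)$ and $\mathbb F=GF(q^{v+1})$. Let $1,\theta_1,\dots,\theta_v$ be a basis of $\mathbb F$ over $\mathbb F_0$, and let $G_0$ be the subgroup $\mathbb F_0^2$ of $G$.

Put $u=2Dv$ and regard an array $z=(z_{ij})\in G^{D\times v}$ as a point of $\mathbb F^u$. Let $\omega(z)$ list the $b=\binom{2u}{u}$ monomials of total degree at most $u$. Define

$$Z_r^*=\{z:\ z_{ij}\in\check r_i(\theta_j,0)+G_0\text{ for all }i,j\}.$$

A coset of $G_0$ has $q$ different first components, and each of them occurs with $q$ different second components. Hence a polynomial of degree less than $q$ in each variable that vanishes on a product of cosets is zero. Since $u\le64v^2<2^v\le q$, the vectors $\omega(z)$ with $z\in Z_r^*$ span $\mathbb F^b$. Choose $Z_r\subseteq Z_r^*$ to index a basis.

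Now let $H=\mathbb F_0^v$, so that $|H|\ge2^{v^2}$. For $h\in H$ and $a\in R$, let $\tau_{h,a}(z)$ be the second component of

$$\sum_{i=1}^D\hat a_i\sum_{j=1}^vh_j*z_{ij}\ \in G.\tag{4.3}$$

Define coordinate $a$ of $Y_h(r,z)$ to be $w(a,r)\tau_{h,a}(z)$.

To see (T1), fix $z\in Z_r$ and write $z_{ij}=\check r_i(\theta_j,0)+z^\circ_{ij}$ with $z^\circ_{ij}\in G_0$. Put

$$\eta=\sum_j(h_j\theta_j,0)\in G,\qquad t_i=\sum_jh_j*z^\circ_{ij}\in G_0.$$

Then (4.3) equals

$$\Delta(a,r)\,\eta+\sum_i\hat a_it_i.\tag{4.4}$$

By (4.2), the vector $Y_h^\circ(r,z)$ is determined by $(t_1,\dots,t_D)\in G_0^D$. So we may take $Q=q^{2D}$.

To see (T2), take $a=r$ in (4.4). The first component of $\eta$ is $\sum_jh_j\theta_j$, so (4.1) gives

$$\varphi_h(r,z)\in\sum_jh_j^p\theta_j^p+\mathbb F_0.$$

The Frobenius automorphism shows that $1,\theta_1^p,\dots,\theta_v^p$ is a basis over $\mathbb F_0$. Hence $\varphi_h(r,z)$ determines $h$. It lies in the sum of the $s=v+1$ sets $\mathbb F_0,\mathbb F_0\theta_1^p,\dots,\mathbb F_0\theta_v^p$, each of size $q$.

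To see (T3), consider the $G$-valued functions of $z$ whose first component is linear and whose second is a polynomial of degree at most $p$. They are closed under addition in $G$ and under each map $\kappa*$. They are also closed under integer multiples, because $p^2G=0$. Thus $\tau_{h,a}$ has degree at most $p$.

As a function of $(r,z)$, each coordinate of $y_h(r,z)$ is therefore a member of $\mathcal W$ times a polynomial of degree at most $u+p$. It follows that

$$\dim U_h\le64^{p-1}\binom{2u+p}{u}=64^{p-1}\,b\prod_{i=1}^p\frac{2u+i}{u+i}\le64^{p-1}2^p\,b.$$

Taking $\rho=64^{p-1}2^p$ gives $m/\rho=2^{p+2}$.

Finally, $m\le2^{8p}$, $b\le4^u\le2^{128pv}$, $Q\le2^{128pv}$ and $1+sq\le2^{4v}$. The product is at most $2^{260pv}$. □

**Proof of Theorem 4.1, (3).** Let $v=14+\lceil\sqrt{2\log N}\rceil$ and $\xi=(\log n)/(260v)$. Then $\xi\le v$ and $2^{v^2}>N^2$. If $\xi<2$, the assertion holds for small $c$. Otherwise choose a prime $p$ with $\xi/2\le p\le\xi$. Lemmas 4.2 and 4.4 give a problem with at most $n$ lines in which every formulation of size at most $N$ has loss at least $2^{p+1}-1\ge2^{\xi/2}$. □

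## 5 A Lower Bound for General Matroids

When the matroid need not be representable, the loss can be a power of $n$.

**Theorem 5.1** *There is a constant $c>0$ such that, for all $N\ge n\ge4$, some problem with $n$ lines has loss at least $c(n/\log N)^{2/5}$ in every formulation of size at most $N$.*

The construction starts from a set system in which few elements are covered three times. Given sets $C_h\subseteq L$ for $h\in H$, and given $J\subseteq H$, define

$$\deg_J(\ell)=|\{h\in J:\ell\in C_h\}|,\qquad\varepsilon(J)=\sum_\ell(\deg_J(\ell)-2)^+.$$

**Lemma 5.2** *Let $g\ge2$ be an integer, let $d$ be a positive multiple of 32, and let $n\ge128g^{5/2}d$. There are $2^{d/32}$ sets $C_h\subseteq L$, each of size $gd$, such that:*

1. *$|C_h\cap C_{h'}|\le d/4$ whenever $h\ne h'$, and*
2. *$\varepsilon(J)\le d|J|/8$ whenever $|J|\le8g$.*

**Proof.** Put each line in each set independently with probability $\pi=2gd/n$. By Chernoff's bound, some set has fewer than $gd$ members with probability at most $2^{d/32}e^{-gd/4}<1/4$.

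For $h\ne h'$,

$$\mathbb E\,2^{|C_h\cap C_{h'}|}\le\exp(n\pi^2)\le e^{d/32}\le2^{d/16}.$$

By Markov's inequality and a union bound, (1) fails with probability at most $2^{-d/8}<1/4$.

Let $|J|=j$ with $3\le j\le8g$. Then $j\pi\le1$, and for each line

$$\mathbb E\,2^{(\deg_J(\ell)-2)^+}\le1+\sum_{i\ge3}\frac{(j\pi)^i2^{i-2}}{i!}\le1+(j\pi)^3.$$

Since $n(j\pi)^3\le512jg^5d^3/n^2\le jd/32$, we obtain $\mathbb E\,2^{\varepsilon(J)}\le2^{jd/16}$. So (2) fails for this $J$ with probability at most $2^{-jd/16}$. It fails for some $J$ with probability at most $\sum_{j\ge3}2^{-jd/32}\le1/4$.

Choose an outcome in which none of these failures occurs, and shrink each set to size $gd$. □

**Proof of Theorem 5.1.** Let $d=32(\lceil2\log N\rceil+1)$ and $g=\lfloor(n/(128d))^{2/5}\rfloor$. We may assume $g\ge2$, since otherwise the assertion holds for small $c$. Take the sets of Lemma 5.2, and note that $|H|>nN$.

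We first define the matroid. Let $\mathcal E$ be the disjoint union of sets $\mathcal E_\ell$. Each $\mathcal E_\ell$ consists of the two elements of $\ell$ and an element $y_{\ell,h}$ for each $h$ with $\ell\in C_h$. Put $K_J=\{y_{\ell,h}:h\in J,\ \ell\in C_h\}$ and define

$$f(X,J)=\sum_\ell\min\{2,|(X\cup K_J)\cap\mathcal E_\ell|\}-(g-1)d|J|,$$

$$\beta(X)=\min\Big\{2gd,\ \min_{|J|\le8g}f(X,J)\Big\}.$$

The function $f$ is submodular in the pair $(X,J)$, and adding an element to $X$ raises it by 0 or 1. For $|J|\le8g$,

$$f(X,J)\ge f(\emptyset,J)=d|J|-\varepsilon(J)\ge7d|J|/8.\tag{5.1}$$

Hence $\beta(\emptyset)=0$, and adding an element raises $\beta$ by 0 or 1.

If $\beta(X)$ or $\beta(X')$ equals $2gd$, the submodular inequality for $X$ and $X'$ follows from monotonicity. Otherwise, by (5.1), the minimizing sets $J$ and $J'$ each have fewer than $4g$ members. Their union and intersection are then admissible, and the inequality follows from that for $f$. So $\beta$ is the rank function of a matroid $\mathbf M$.

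By (5.1), all sets of at most two elements are independent. Since $f(\mathcal E_\ell,\emptyset)=2$, we have $\mathcal E_\ell\subseteq\sigma(\ell)$. Also $\beta(K_{\{h\}})\le f(K_{\{h\}},\{h\})=d$. The constraint for $\sigma(K_{\{h\}})$ therefore gives

$$x(C_h)\le d\qquad\text{for each }x\in P(\mathbf M).\tag{5.2}$$

We next compute some ranks. If $X$ is a set of lines, then

$$f(X,J)=d|J|-\varepsilon(J)+\sum_{\ell\in X}(2-\deg_J(\ell))^+.$$

Suppose $X\subseteq\bigcup_{h\in J_0}C_h$ with $|J_0|\le2$, and suppose $|J|\le8g$ and $j=|J\setminus J_0|\ge1$. Replacing $J$ by $J\cap J_0$ lowers $d|J|-\varepsilon(J)$ by at least $dj-d(j+2)/8\ge5dj/8$. It raises the last sum by at most $dj/2$. Thus only subsets of $J_0$ matter in computing $\beta(X)$. Evaluating $f$ on these subsets gives:

**(a)** $\beta(X)=d+|X|$ if $X\subseteq C_h$ and $|X|\ge d$.

**(b)** $\beta(W\cup W')=4d$ if $W\subseteq C_h\setminus C_{h'}$, $W'\subseteq C_{h'}\setminus C_h$ and $|W|=|W'|=d$.

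Let $B_h$ consist of any $d$ lines of $C_h$, and let $A_h=C_h\setminus B_h$. By (a), $(B_h,A_h)$ is a flower. For $h\ne h'$, sets $W$ and $W'$ as in (b) exist, and by (a) and (b) they satisfy (3.1) for every $\ell\in A_h\cap A_{h'}$.

By Lemma 3.2, every formulation of size at most $N$ admits a vector with $x(C_h)=(g-1)d/2$ for some $h$. By (5.2), its loss is at least $(g-1)/2$. □

## 6 An Upper Bound

Theorem 6.1 shows that the exponent $2/5$ is correct and is achieved by restrictions.

**Theorem 6.1** *For each problem $(\mathbf M,L)$ with $n$ lines and each integer $t$ with $1\le t\le n$, some restriction of $\mathbf M$ is a formulation of size at most $(n+1)^{t+3}$ and loss at most $515(n/t)^{2/5}$.*

Let $g$ be the least even integer with $g\ge1024(n/t)^{2/5}$. A *bundle of rank* $d\ge1$ is a pair $(K,A)$ in which $K$ is a flat of rank $d$, $A$ is a set of $gd$ lines free over $K$, and $\alpha_\ell(K)=1$ for each $\ell\in A$.

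Two bundles $(K,A)$ and $(K',A')$ are *apart* if $\ell\wedge K\ne\ell\wedge K'$ for each $\ell\in A\cap A'$. In that case every common line lies in $K\vee K'$, and so

$$|A\cap A'|=\beta((A\cap A')/K)\le\beta(K').\tag{6.1}$$

**Lemma 6.2** *A family of bundles of the same rank $d$ that are pairwise apart has fewer than $12(n+1)^{t+1}$ members.*

**Proof.** Suppose there is such a family with $\mu=12(n+1)^{t+1}$ members. Note that $\mu\ge n\ge g$. Count the triples consisting of a line and an ordered pair of bundles that use it. The Cauchy–Schwarz inequality and (6.1) give

$$(\mu gd)^2/n\le\mu gd+\mu^2d\le2\mu^2d.$$

Hence $d\le2n/g^2\le n/g^{3/2}$.

Choose a flat $F$ that minimizes

$$\Phi(F)=\frac1\mu\sum_{(K,A)}\beta(K/F)+\frac2g\,\beta(F).$$

A minimizer exists because $\Phi$ takes finitely many values. We obtain a contradiction by adding random members of the family to $F$.

Since $\Phi(\emptyset)=d$, we have $\beta(F)\le gd/2$. So each bundle has a set $A^*\subseteq A$ of $gd/2$ lines that is free over $K\vee F$.

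Call a bundle *exceptional* if $\ell\wedge K=\ell\wedge(F\vee B)$ for some $\ell\in A$ and some set $B$ of at most $t$ lines. The bundles are apart, so each pair $(\ell,B)$ accounts for at most one of them. Thus at most $n(n+1)^t\le\mu/4$ bundles are exceptional.

Suppose $(K,A)$ is not exceptional, and let $X\subseteq A^*$ have at most $t+1$ members. We claim that the points $\ell\wedge K$, for $\ell\in X$, are independent over $F$. Otherwise some $\ell\wedge K$ lies in $F\vee B$, where $B=X\setminus\{\ell\}$. By freeness, $\ell\not\subseteq F\vee B$. So $\ell\wedge K=\ell\wedge(F\vee B)$, a contradiction.

Since $|A^*|>d$, the claim implies $t+1\le d$. It also implies that

$$\beta(K/F')\le\beta(K/F)-(t+1)\tag{6.2}$$

for every flat $F'\supseteq F$ that contains $t+1$ lines of $A^*$.

Put $\pi=gd/(16n)$. Call a line *heavy* if it belongs to $A^*$ for at least $2\pi\mu$ bundles. The other lines occur in the sets $A^*$ at most $2\pi\mu n=\mu gd/8$ times in all. So at least half of the bundles have at least $gd/4$ heavy lines in $A^*$. Call such a bundle *good* if it is not exceptional. There are at least $\mu/4$ good bundles.

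Let $\gamma=32/\sqrt g\le1$ and $k=\lceil\gamma/\pi\rceil$. Then

$$kd\le513n/g^{3/2},$$

and in particular $k\le n$. Draw $2k$ bundles independently and uniformly from the family. Let $F'$ be the join of $F$ and their flats.

Fix a good bundle $(K,A)$, and let $U_0$ be the set of heavy lines in $A^*$. The *trace* of a draw is the set of its lines in $U_0$, except that a draw of $(K,A)$ itself has empty trace. By (6.1), a trace has at most $d$ members. It contains a given line of $U_0$ with probability at least $2\pi-1/\mu\ge\pi$.

Let $U_1$ be the union of the first $k$ traces, and let $U_2$ be the part of $U_1$ covered by the last $k$ traces. We have three estimates.

- By Lemma 3.3, $|U_1|\ge2d\sqrt g$ except with probability at most $1/32$.
- Given such a set $U_1$, Lemma 3.3 gives $|U_2|\ge16d$ except with probability at most $1/8$.
- The draws are distinct except with probability at most $\binom{2k}{2}/\mu\le1/4$.

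All three events occur with probability greater than $1/2$. In that case each line of $U_2$ belongs to two drawn bundles that are apart, and so lies in $F'$. Since $16d\ge t+1$, inequality (6.2) holds.

No term $\beta(K/F)$ increases when $F$ is replaced by $F'$. Therefore

$$\mathbb E\,\Phi(F')-\Phi(F)\le-\frac t8+\frac{4kd}{g}\le-\frac t8+\frac{2052\,n}{g^{5/2}}<0,$$

because $g^{5/2}\ge2^{25}n/t$. This contradicts the choice of $F$. □

**Proof of Theorem 6.1.** Every bundle has rank at most $n/1024$. By Lemma 6.2, there is a finite maximal family of bundles that are pairwise apart. Let $\mathcal E'$ consist of the elements of the lines, together with one element of $\ell\wedge K$ for each $(K,A)$ in this family and each $\ell\in A$. Then

$$|\mathcal E'|\le2n+\frac{n}{1024}\cdot12(n+1)^{t+1}\cdot n\le(n+1)^{t+3}.$$

Let $\mathbf M'$ be the restriction to $\mathcal E'$, let $x\in P(\mathbf M')$, and let $S$ be a flat of $\mathbf M$ of rank $d\ge1$. Let $X$ be the set of lines for which $\alpha_\ell(S)=1$ and $\ell\wedge S$ misses $\mathcal E'$. Every other line has the same coefficient for the flat $S\cap\mathcal E'$ of $\mathbf M'$ as for $S$. So

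$$\sum_{\ell\notin X}\alpha_\ell(S)x(\ell)\le d.$$

If $\beta(X/S)\ge gd$, then $S$ and a free subset of $X$ form a bundle apart from every member of the family. This contradicts maximality. Hence $\beta(X)\le(g+1)d$, and the constraint of $\mathbf M'$ for the flat spanned by $X$ gives $2x(X)\le(g+1)d$. Altogether,

$$\sum_\ell\alpha_\ell(S)x(\ell)\le\frac{g+3}{2}\,\beta(S)\le515(n/t)^{2/5}\beta(S).\qquad\Box$$

Theorems 5.1 and 6.1 together give the trade-off between size and loss.

**Corollary 6.3** *Let $\lambda(n,N)$ be the least number such that every problem with $n$ lines has a formulation of size at most $N$ and loss at most $\lambda(n,N)$. There are constants $c,c'>0$ such that, for $(n+1)^4\le N\le2^n$,*

$$c\Big(\frac{n}{\log N}\Big)^{2/5}\le\lambda(n,N)\le c'\Big(\frac{n\log n}{\log N}\Big)^{2/5}.$$

**Proof.** The lower bound is Theorem 5.1. For the upper bound, apply Theorem 6.1 with $t=\lfloor\log N/\log(n+1)\rfloor-3$, which is at least $\log N/(5\log(n+1))$. □

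Combining Theorems 4.1 and 6.1 with Hirai's bound $P(\mathbf M)\subseteq\frac32P_I$ for linear problems [8], we obtain the following.

**Corollary 6.4** *Every linear problem with $n$ lines has a formulation of size at most $(n+1)^4$ with integrality gap $O(n^{2/5})$. For each fixed $k\ge1$ and all large $n$, there is a linear problem over a finite field, with at most $n$ lines, in which every formulation of size at most $n^k$ has integrality gap $2^{\Omega(\sqrt{\log n})}$.*
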